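\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\newcommand{\RR}{\mathbb{R}}
\newcommand{\CC}{\mathbb{C}}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\eps}{\varepsilon}
\newcommand{\prox}{\mathbf{prox}}
\newcommand{\proj}{\mathbf{proj}}
\newcommand{\clip}{\mathrm{clip}}

\title{The Convergence Rate of the Partially Stochastic\\ Proximal-Gradient Method for Trimmed Estimation}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The partially stochastic proximal-gradient (PSPG) method fits a trimmed model by combining a noiseless step in the data weights with a stochastic step in the parameters. Aravkin and Davis added variance reduction to it, noting that no rate was known for the plain method even with convex losses and regularizers. We determine that rate up to logarithmic factors. With a fixed weight stepsize, PSPG needs $\widetilde\Theta(\eps^{-3})$ gradient evaluations to bring the squared stationarity residual below $\eps$, in place of the usual $\Theta(\eps^{-2})$. The lower bound holds for affine losses, for every nonincreasing stepsize schedule of bounded size, and for the best iterate. Tuning the weight stepsize helps only in part: if the trimming must also be $\eps$-accurate, the best constant stepsizes need $\widetilde\Theta(\eps^{-5/2})$ evaluations. In both cases, recovering $\eps^{-2}$ requires minibatches of size nearly $1/\eps$.
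\end{abstract}

\section{Introduction}

A trimmed estimator protects a model against outliers by fitting only the $h$ smallest of $n$ losses $f_1,\dots,f_n$~\cite{R85,RVD}. If each example receives a weight in the capped simplex $\cS_h=\{w\in[0,1]^n:\sum_iw_i=h\}$, then the regularized estimator solves
\begin{equation}\label{eq:problem}
\min_{w\in\cS_h,\;x}\;F(w,x):=\Phi(w,x)+r(x),\qquad \Phi(w,x):=\frac1n\sum_{i=1}^nw_if_i(x).
\end{equation}

Aravkin and Davis~\cite{AD} compare three methods for~\eqref{eq:problem}. PALM~\cite{BST} uses full gradients and reaches a squared residual of $\eps$ with $O(n/\eps)$ gradient evaluations. PSPG replaces the full gradient in $x$ by a sampled one. Their own method, SMART, also reduces the variance of the sample and needs $O(n+n^{2/3}/\eps)$ evaluations. They emphasize that PSPG has no known rate without growing minibatches, even when the losses and regularizers are convex~\cite[Section~2]{AD}. This leaves open how much of their guarantee survives when variance reduction is removed.

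Work on related methods suggests the answer $O(\eps^{-2})$. For smooth losses with a convex regularizer, Ghadimi, Lan, and Zhang~\cite{GLZ} obtained this bound with batches of size $1/\eps$, and Davis and Drusvyatskiy~\cite{DD} obtained it with one sample per step. It is optimal for stochastic gradient descent~\cite{DS} and for general stochastic first-order methods~\cite{ACD}. The one new feature of PSPG is that its stepsize in $w$ does not shrink. This looks harmless, because

\begin{quote}
the step in $w$ contains no noise, and it cannot increase $F$, however long it is.
\end{quote}

We show that it is not harmless. The closest negative result that we know is due to Gao, Rodomanov, and Stich~\cite{GRS}, who show that the stochastic proximal-gradient method can keep the gradient at its iterates as large as the noise. Their example is a convex quadratic, on which the proximal-gradient residual still converges at the rate of~\cite{DD}. Smoothing and momentum give guarantees for other small-batch methods on difference-of-convex problems~\cite{HQLY,CJ}. We know of no earlier lower bound for PSPG beyond order $\eps^{-2}$.

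\subsection{Contributions}

\paragraph{The Rate of PSPG.} The analysis of~\cite{DD}, carried out in a rescaled norm, gives an $O(\eps^{-3})$ bound. Our main result is that this exponent cannot be improved:
\begin{quote}
with a fixed weight stepsize and batch size $b\ll1/\eps$, PSPG needs $\widetilde\Omega(\eps^{-3}/b)$ gradient evaluations
\end{quote}
(Theorem~\ref{thm:lower} and Corollary~\ref{cor:fixed}). The only noise in our examples comes from uniform sampling of the data. They have $n=O(1/\eps)$ losses, so SMART solves them with $O(\eps^{-5/3})$ evaluations, and even PALM needs only $O(\eps^{-2})$.

\paragraph{The Limits of Tuning.} A short weight step avoids these examples, but it lets the weights lag behind the model. We determine the best compromise:
\begin{quote}
with the best constant stepsizes, PSPG needs $\widetilde\Theta(\delta^{-1}\eps^{-3/2})$ gradient evaluations to reach residual $\eps$ and trimming error $\delta\lesssim\sqrt\eps$, for every $b\ll1/\eps$
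\end{quote}
(Theorem~\ref{thm:tuned}). Both lower bounds concern PSPG and not the problem class; see Section~\ref{sec:large}.

\paragraph{Organization.} Section~\ref{sec:alg} describes the method, and Section~\ref{sec:theory} states the results. Section~\ref{sec:instance} constructs the main example. The proofs are in the appendices.

\subsection{Notation}

The class $\cP(L,M,\Delta)$ consists of the instances of~\eqref{eq:problem}, with a starting point $(w^0,x^0)\in\cS_h\times\operatorname{dom}r$, in which each $\nabla f_i$ is $L$-Lipschitz, $r$ is proper, closed, and convex, and
\[
\frac1n\sum_{i=1}^n\|\nabla f_i(x)\|^2\le M^2\quad\text{on }\operatorname{dom}r,\qquad F(w^0,x^0)-\inf F\le\Delta .
\]
The dimension and $n$ are arbitrary. We write $f=(f_1,\dots,f_n)$ and define the \emph{residual} and the \emph{trimming error} by
\[
\cR(w,x):=L^2\big\|x-\prox_{r/L}\big(x-\tfrac1L\nabla_x\Phi(w,x)\big)\big\|^2,\qquad
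\cG(w,x):=\Phi(w,x)-\min_{w'\in\cS_h}\Phi(w',x).
\]
A pair with $\cR\le\eps$ and $\cG\le\delta$ is an \emph{$(\eps,\delta)$-solution}. The quantity $\|x-\prox_{\lambda r}(x-\lambda v)\|/\lambda$ is nonincreasing in $\lambda$~\cite[Theorem~10.9]{Beck}. Hence a lower bound on $\cR$ also applies to the measure of~\cite{AD}, which uses a shorter step.

The symbols $c$, $C$, and $O(\cdot)$ in proofs stand for absolute constants. For a horizon $T\ge3$ we set
\[
K:=K_0+\lceil2\log_2T\rceil,\qquad\Lambda:=K^{60},
\]
where the absolute constant $K_0$ is chosen after all the others. We have not optimized the power of the logarithm. A tilde hides powers of $\Lambda$.

\section{Algorithm}\label{sec:alg}

At iteration $k$, PSPG draws a list $I_k$ of $b$ indices, independently and uniformly, and sets
\begin{equation}\label{eq:pspg}
w^{k+1}=\proj_{\cS_h}\big(w^k-\theta f(x^k)\big),\qquad
x^{k+1}=\prox_{\gamma_kr}\Big(x^k-\frac{\gamma_k}{b}\sum_{i\in I_k}w_i^k\nabla f_i(x^k)\Big).
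\end{equation}
The method of~\cite{AD} has $b=1$.\footnote{We normalize the sampled gradient so that it is unbiased, and we use the same stepsize inside the proximal map.} The stepsizes are chosen in advance and may depend on $T$, $\eps$, $\delta$, $L$, $M$, and $\Delta$. Our lower bounds also hold, with the same proofs, if the step in $x$ uses $w^{k+1}$ in place of $w^k$.

\subsection{Connection to SMART}

In the notation of~\cite{AD}, the weight stepsize is $\theta=\tau/n$. This is the scale on which duplicating the dataset leaves the method unchanged. The SAGA variant of SMART uses a constant $\theta$ of order $1/L$~\cite[Corollary~1, with $b=n^{2/3}$]{AD}.

\subsection{Connection to Large Minibatches}\label{sec:large}

Large batches remove the difficulty, by the argument of~\cite{GLZ}. Let $w^{k+1}$ minimize $\Phi(\cdot,x^k)$ exactly, use it in the step in $x$, and take $\gamma_k=1/(2L)$. If $e^k$ is the error of the sampled gradient, then $\min_wF(w,\cdot)$ decreases by at least $L\|x^{k+1}-x^k\|^2-\|e^k\|^2/(2L)$. Moreover, $\cR(w^{k+1},x^k)^{1/2}\le2L\|x^{k+1}-x^k\|+\|e^k\|$. The average expected residual is therefore at most $8L\Delta/T+6M^2/b$. Thus batches of size $O(M^2/\eps)$ give an $(\eps,0)$-solution with $O(L\Delta M^2/\eps^2)$ evaluations.

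\section{Convergence Theory}\label{sec:theory}

Table~\ref{tab} summarizes the results.

\begin{table}[h]
\centering
\begin{tabular}{lllll}
\toprule
\textbf{Method}&\textbf{Batch}&\textbf{Target}&\textbf{Upper bound}&\textbf{Lower bound}\\\midrule
PSPG, $\theta$ fixed&$b\ll1/\eps$&$\cR\le\eps$&$O(\eps^{-3}/b)$&$\widetilde\Omega(\eps^{-3}/b)$\\
PSPG, $\theta$ tuned&$b\ll1/\eps$&$(\eps,\eps/L)$&$O(\eps^{-5/2})$&$\widetilde\Omega(\eps^{-5/2})$\\
Exact trimming&$b\asymp1/\eps$&$(\eps,0)$&$O(\eps^{-2})$&\\
SMART~\cite{AD}&$b=n^{2/3}$&$\cR\le\eps$&$O(n+n^{2/3}/\eps)$&\\
\bottomrule
\end{tabular}
\caption{\label{tab}Gradient evaluations for fixed $L,M,\Delta$ with $M^2\le L\Delta$. The sign $\ll$ means smaller by a polylogarithmic factor. The first two rows are Corollary~\ref{cor:fixed} and Theorem~\ref{thm:tuned}.}
\end{table}

\subsection{An Upper Bound}

We first record the bound that our examples match. Its proof, in Appendix~\ref{app:upper}, is the Moreau envelope argument of~\cite{DD} in a norm adapted to the two stepsizes. The output is a random iterate followed by one more weight step.

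\begin{theorem}[PSPG Converges]\label{thm:upper}
Run~\eqref{eq:pspg} on an instance of $\cP(L,M,\Delta)$ with $\gamma_k\equiv\gamma$. Set
\[
\rho:=L+M\sqrt{\theta/\gamma},\qquad V:=\frac{\Delta}{\gamma T}+\frac{L\gamma M^2}{b}+\frac{M^3\sqrt{\theta\gamma}}{b},
\]
and suppose that $\rho\gamma\le1/2$. Draw $k$ uniformly from $\{0,\dots,T-1\}$ and let $\overline w=\proj_{\cS_h}\big(w^k-\frac{\theta}{2\rho\gamma}f(x^k)\big)$. Then
\[
\EE\,\cR(\overline w,x^k)\le21V\qquad\text{and}\qquad\EE\,\cG(\overline w,x^k)\le3\sqrt{\gamma V/\theta}.
\]
\end{theorem}

\subsection{Lower Bounds for a Fixed Weight Stepsize}

The last term of $V$ is the unusual one. It is below $\eps$ only when $\gamma\le b^2\eps^2/(\theta M^6)$. The next theorem, proved in Appendix~\ref{app:lower}, says that steps much longer than this can be wasted entirely.

\begin{theorem}[Only Short Steps Make Progress]\label{thm:lower}
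Suppose that $\Lambda b\eps\le M^2\le L\Delta$ and $\Delta/M^2\ge\gamma_0\ge\dots\ge\gamma_{T-1}>0$. Call step $k$ \emph{short} if $\gamma_k<\gamma_*:=\Lambda b^2\eps^2/(\theta M^6)$, and suppose that
\begin{equation}\label{eq:short}
\sum_{k\text{ short}}\gamma_k\le\frac{\Delta}{\Lambda\eps}.
\end{equation}
Then there is an instance of $\cP(L,M,\Delta)$, with $n\le M^2/\eps$ affine losses in dimension $O(\log^2T)$, on which, with probability at least $1-1/T$,
\[
\cR(w,x^k)\ge2\eps\qquad\text{for all }k\le T\text{ and all }w\in\cS_h.
\]
\end{theorem}

The condition on $\gamma_0$ follows from the usual rule $\gamma_0\le1/L$. Because the conclusion covers every $w$, neither averaging the weights nor trimming again at the end can help.

\begin{corollary}[Convergence Rate of PSPG]\label{cor:fixed}
Let $b\eps\le M^2\le L\Delta$. With a suitable constant $\gamma$, PSPG returns a pair with $\cR\le\eps$, with probability at least $1/2$, after
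\[
O\Big(\frac{L\Delta M^2}{\eps^2}+\frac{\theta\Delta M^6}{b\,\eps^3}\Big)
\]
gradient evaluations. Conversely, if $\Lambda b\eps\le M^2$ and $bT\le\theta\Delta M^6/(\Lambda^2b\,\eps^3)$, then the conclusion of Theorem~\ref{thm:lower} holds for every nonincreasing schedule with $\gamma_0\le\Delta/M^2$.
\end{corollary}

\begin{proof}
For the upper bound, take $\gamma=c\min\{b\eps/(LM^2),\,b^2\eps^2/(\theta M^6)\}$ and $T=\lceil\Delta/(c\gamma\eps)\rceil$ in Theorem~\ref{thm:upper}. Then $\rho\gamma\le c+\sqrt c$ and $V\le(2c+\sqrt c)\eps$, so Markov's inequality applies for small $c$. For the converse, $T\gamma_*\le\Delta/(\Lambda\eps)$, which gives~\eqref{eq:short}.
\end{proof}

The customary schedule $\gamma_k=\gamma_0/\sqrt{k+1}$ does worse. For fixed $\gamma_0$, $\theta$, and $b$, its first short step comes after $\widetilde\Omega(\eps^{-4})$ iterations.

\subsection{Lower Bounds for a Tuned Weight Stepsize}

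Decreasing $\theta$ improves the first estimate of Theorem~\ref{thm:upper} and worsens the second. Appendix~\ref{app:tuned} shows that balancing them is optimal.

\begin{theorem}[The Best Constant Stepsizes]\label{thm:tuned}
Let $b\eps\le M^2\le L\Delta$ and $0<\delta\le M\sqrt\eps/L$.
\begin{enumerate}
\item \textbf{Upper Bound.} With suitable constants $\gamma$ and $\theta$, PSPG returns an $(\eps,\delta)$-solution, with probability at least $1/2$, after $O(\Delta M^3/(\delta\eps^{3/2}))$ gradient evaluations.
\item \textbf{Lower Bound.} Suppose that $\Lambda^2b\eps\le M^2$ and $bT\le\Delta M^3/(\Lambda^2\delta\eps^{3/2})$. For every $\theta>0$ and every constant $\gamma\le\Delta/M^2$, there is an instance of $\cP(L,M,\Delta)$ with affine losses on which, with probability at least $1-1/T$, no pair $(w,x^k)$ with $w\in\cS_h$ and $k\le T$ is an $(\eps,\delta)$-solution.
\end{enumerate}
\end{theorem}

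This rate has the form of the optimal stochastic rate for Goldstein stationarity of general Lipschitz functions at radius $\delta/M$~\cite{CMO}. The lower bound does not follow from that result, since by Section~\ref{sec:large} our problem class is easier.

\section{The Hard Instance}\label{sec:instance}

We now build the instance of Theorem~\ref{thm:lower}. One coordinate, $s$, slides down a constant slope, which keeps the residual large. By itself it would soon use up the budget $\Delta$. The other coordinates prevent this by moving \emph{uphill}, powered by the sampling noise.

Three ideas here are borrowed. A periodic potential that switches at random between two shapes can push a particle against a load. This is a flashing ratchet, well known in physics~\cite{AP,Rei}. A chain of frequency doublings fits an exponentially long valley into few dimensions, as in Nesterov's Chebyshev--Rosenbrock function~\cite{GO}. Finally, a smooth function is a convex function minus a quadratic. We put the convex part into $r$, and we let the weights of the trimmed losses supply the concave part.

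\subsection{A Ratchet and a Train of Gears}

Fix a smooth $1$-periodic function $\phi$ with $\phi=2$ on $[-\frac14,\frac14]$, $\phi(\frac12)=0$, and $\int_0^1\phi=-1$. Fix a smooth $\chi:\RR\to[0,1]$ that equals $0$ for $u\le\frac13$ and $1$ for $u\ge\frac23$. The ratchet force is
\[
\phi_u(\psi):=\chi(u)\phi(\psi)+(1-\chi(u))\phi(\psi+\tfrac12).
\]
It has mean $-1$ for every $u$, and $\phi_0(0)=0$. It equals $2$ on $\frac14+\frac12\mathbb Z$ for every $u$. Between two consecutive such points, it equals $2$ either whenever $\chi(u)=0$ or whenever $\chi(u)=1$.

Let $\overline\phi=\max|\phi|$. Fix $R_1\ge4(\overline\phi+1)$ with $2\pi R_1\in\mathbb N$, and let $R_j=2^{j-1}R_1$. Using cutoffs, choose smooth, compactly supported functions $\Psi$ on $\CC^2$ and $U$ on $\CC\times\RR$ such that
\[
\Psi(\xi,\xi')=\tfrac12(|\xi|-1)^2+\beta+\tfrac14R_1\beta^2,\qquad
U(\xi,u)=-\int_0^{R_1\arg\xi}(1+\phi_u(\psi))\,d\psi,
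\]
where $\beta=\operatorname{Arg}(\xi/\xi'^2)$, whenever $|\xi|,|\xi'|\in[\frac12,\frac32]$, $|\beta|\le1$, and $u\in[0,1]$. The integral does not depend on the branch of $\arg$. For $y\in\CC^K=\RR^{2K}$, put $\xi_j=1+y_j/R_j$ and $\xi_{K+1}=1$, and define
\[
H(y,u):=U(\xi_1,u)+\sum_{j=1}^KR_j\Psi(\xi_j,\xi_{j+1}).
\]
We think of $\xi_j$ as a gear that turns twice for each turn of $\xi_{j+1}$.

Both $H$ and $\nabla H$ vanish at $(0,0)$. Each partial derivative of $H$ is bounded by $C$ and is $C$-Lipschitz in the maximum norm. The second derivative of $H$ in a direction $(y',u')$ is at most $C(u'^2+\sum_j|y_j'|^2/R_j)$ in absolute value. Hence, for an absolute constant $a\ge1$, the function
\[
Q(y,u):=H(y,u)+\frac a2\Big(u^2+\sum_{j=1}^K\frac{|y_j|^2}{R_j}\Big)
\]
is convex and is minimized at $(0,0)$. Fix an absolute constant $P\ge1$ with $|\partial_uQ|\le P^2/30$ for $u\in[0,1]$.

\subsection{One Block}

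Set $\alpha=K^{-2}$ and $N=K^{14}$. A \emph{block} has gears $y\in\CC^K$, a switch $p\in\RR$, and a clock $q\in\RR$. It starts at $(0,0,q^0)$, and its regularizer is
\[
r_{\rm blk}(y,p,q):=Q(y,p/P)-\alpha(q-q^0)\quad\text{if }0\le p\le P\text{ and }q\le4P^2+1,
\]
and $+\infty$ otherwise. It has $12KN$ \emph{gear losses} and two \emph{pump losses}:
\[
\ell_{j,v,l}:=\frac aN\Big(\frac{lR_j}{N}-\langle v,y_j\rangle\Big),\qquad\ell_\pm:=\mp4Pp-q,
\]
where $1\le j\le K$, $1\le l\le3N$, and $v$ ranges over the four signed coordinate vectors of $\CC=\RR^2$. Comparing the sum over $l$ with an integral shows that, on $\operatorname{dom}r_{\rm blk}$,
\begin{equation}\label{eq:concave}
\sum_{\ell}\min\{\ell,0\}\ge-\frac a2\sum_j\frac{|y_j|^2}{R_j}-C_0,\qquad C_0:=16P^2+2.
\end{equation}

\subsection{Assembly}

Multiplying the losses and $r$ by $\lambda>0$ and dividing the stepsizes by $\lambda$ leaves the iterates unchanged. It replaces $(L,M,\Delta,\eps)$ by $(\lambda L,\lambda M,\lambda\Delta,\lambda^2\eps)$ and preserves the statement of Theorem~\ref{thm:lower}. We may therefore assume that $2\eps=\alpha^2$, so that $M^2\ge bK^{56}/2$. Let
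\[
n:=\lfloor M^2/K^2\rfloor,\qquad h:=\lfloor n/2\rfloor,\qquad m:=n/b\ge K^{17},\qquad t_k:=\sum_{l<k}\gamma_l.
\]

For $e\ge0$, let $\overline\gamma_e=2^{-e}\gamma_0$. \emph{Epoch} $e$ is the interval of iterations with $\gamma_k\in(\overline\gamma_e/2,\overline\gamma_e]$. We create one block for each nonempty epoch with $\overline\gamma_e\ge\max\{\gamma_*,\Delta/T\}$. Since $\gamma_0\le\Delta$, there are at most $K$ blocks. If epoch $e$ begins at iteration $k_e$, its block has scale $\sigma_e:=m\overline\gamma_e$ and initial clock $q^0:=-1-\alpha t_{k_e}/\sigma_e$.

The variable $x$ consists of a scalar $s$, with $s^0=0$, and one vector $x_e=\sigma_e(y,p,q)$ per block. Each loss $\ell$ of block $e$ gives a loss $f_i(x)=n\sigma_e\ell(x_e/\sigma_e)$ with initial weight $0$. There are $n_0\le13K^{16}$ of these. The other $n-n_0$ losses are identically zero and start with equal weights. Finally, let
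\[
r_0(x):=-\alpha s+\sum_e\sigma_er_{\rm blk}(x_e/\sigma_e),\qquad
g(x):=-\frac1n\sum_i\min\{f_i(x),0\},\qquad r:=\max\{r_0,\,g-\Delta\}.
\]

The function $r$ is closed and convex. We have $F\ge r-g\ge-\Delta$ and $F(w^0,x^0)=0$. In each block $\sum_\ell\|\nabla\ell\|^2=O(1)$, so $\frac1n\sum_i\|\nabla f_i\|^2=O(Kn)\le M^2$. Thus the instance belongs to $\cP(L,M,\Delta)$.

\section{Conclusion}

The guarantee of Aravkin and Davis does not survive the removal of variance reduction. With a fixed weight stepsize and batch size, the worst-case residual of PSPG decays like $T^{-1/3}$, up to logarithms, although every function in the problem is convex in its own variable. Tuning both stepsizes gives $T^{-2/5}$ for the residual and the trimming error together.

Our examples depend on the schedule and the horizon. They also contain a few data points with large gradients, which the second moment bound allows. We do not know the exact rates for fixed $n$ or for uniformly bounded gradients, nor whether varying both stepsizes over time can beat Theorem~\ref{thm:tuned}.

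{\small
\begin{thebibliography}{99}
\bibitem{AP} A. Ajdari, J. Prost. Mouvement induit par un potentiel p\'eriodique de basse sym\'etrie: di\'electrophor\`ese puls\'ee. C. R. Acad. Sci. Paris S\'er. II 315 (1992).
\bibitem{AD} A. Aravkin, D. Davis. A SMART stochastic algorithm for nonconvex optimization with applications to robust machine learning. arXiv:1610.01101 (2016).
\bibitem{ACD} Y. Arjevani, Y. Carmon, J. C. Duchi, D. J. Foster, N. Srebro, B. Woodworth. Lower bounds for non-convex stochastic optimization. Math. Program. 199 (2023).
\bibitem{Beck} A. Beck. First-Order Methods in Optimization. SIAM (2017).
\bibitem{BST} J. Bolte, S. Sabach, M. Teboulle. Proximal alternating linearized minimization for nonconvex and nonsmooth problems. Math. Program. 146 (2014).
\bibitem{CJ} E. M. Chayti, M. Jaggi. Stochastic difference-of-convex optimization with momentum. arXiv:2510.17503 (2025).
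\bibitem{CMO} A. Cutkosky, H. Mehta, F. Orabona. Optimal stochastic non-smooth non-convex optimization through online-to-non-convex conversion. ICML (2023).
\bibitem{DD} D. Davis, D. Drusvyatskiy. Stochastic model-based minimization of weakly convex functions. SIAM J. Optim. 29 (2019).
\bibitem{DS} Y. Drori, O. Shamir. The complexity of finding stationary points with stochastic gradient descent. ICML (2020).
\bibitem{Fr} D. A. Freedman. On tail probabilities for martingales. Ann. Probab. 3 (1975).
\bibitem{GRS} Y. Gao, A. Rodomanov, S. U. Stich. Non-convex stochastic composite optimization with Polyak momentum. arXiv:2403.02967 (2024).
\bibitem{GLZ} S. Ghadimi, G. Lan, H. Zhang. Mini-batch stochastic approximation methods for nonconvex stochastic composite optimization. Math. Program. 155 (2016).
\bibitem{GO} M. G\"urb\"uzbalaban, M. L. Overton. On Nesterov's nonsmooth Chebyshev--Rosenbrock functions. Nonlinear Anal. 75 (2012).
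\bibitem{HQLY} Q. Hu, Q. Qi, Z. Lu, T. Yang. Single-loop stochastic algorithms for difference of max-structured weakly convex functions. arXiv:2405.18577 (2024).
\bibitem{Rei} P. Reimann. Brownian motors: noisy transport far from equilibrium. Phys. Rep. 361 (2002).
\bibitem{R85} P. J. Rousseeuw. Multivariate estimation with high breakdown point. In: Mathematical Statistics and Applications (1985).
\bibitem{RVD} P. J. Rousseeuw, K. Van Driessen. Computing LTS regression for large data sets. Data Min. Knowl. Discov. 12 (2006).
\end{thebibliography}}

\appendix

\section{Proof of Theorem~\ref{thm:upper}}\label{app:upper}

Give $z=(w,x)$ the norm $\|z\|^2=\frac{\gamma}{n\theta}\|w\|^2+\|x\|^2$, and let $\iota$ be $r$ plus the indicator of $\cS_h$. In this norm, \eqref{eq:pspg} is a stochastic proximal-gradient step for $\Phi+\iota$, with stepsize $\gamma$ and variance at most $M^2/b$. On $\operatorname{dom}\iota$ we have
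\[
\|f(x)-f(x')\|\le M\sqrt n\,\|x-x'\|,\qquad\|\nabla_x\Phi(w,x)-\nabla_x\Phi(w',x)\|\le M\|w-w'\|/\sqrt n .
\]
Hence $\nabla\Phi$ is $\rho$-Lipschitz there.

Let $\mathcal E(z)=\min_{z'}\{\Phi(z')+\iota(z')+\rho\|z'-z\|^2\}$. Denote the minimizer for $z^k$ by $\hat z$, and let $D_k=\|z^k-\hat z\|$. For $0<\lambda\le1/(2\rho)$, optimality gives
\[
\hat z=\prox_{\lambda\iota}\big(\hat z-\lambda\nabla\Phi(\hat z)+2\rho\lambda(z^k-\hat z)\big).
\]
The argument of this proximal map is within $(1-2\rho\lambda)D_k+\rho\lambda D_k=(1-\rho\lambda)D_k$ of $z^k-\lambda\nabla\Phi(z^k)$.

Take $\lambda=\gamma$. Nonexpansiveness gives $\EE\|z^{k+1}-\hat z\|^2\le(1-\rho\gamma)\EE D_k^2+\gamma^2M^2/b$, so
\[
\EE\,\mathcal E(z^{k+1})\le\EE\,\mathcal E(z^k)-\rho^2\gamma\,\EE D_k^2+\rho\gamma^2M^2/b.
\]
Since $\mathcal E(z^0)-\inf\mathcal E\le\Delta$, summing shows that $\rho^2\EE D_k^2\le V$ for the random index $k$.

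Now take $\lambda=1/(2\rho)$. The exact proximal-gradient step from $z^k$ has first component $\overline w$. It lies within $D_k/2$ of $\hat z$, and so within $3D_k/2$ of $z^k$. Because $\lambda\le1/L$, we get $\cR(w^k,x^k)^{1/2}\le3\rho D_k$. Replacing $w^k$ by $\overline w$ changes $\nabla_x\Phi$ by at most $3\rho D_k/2$, so $\cR(\overline w,x^k)\le21\rho^2D_k^2$. Finally, for $w'\in\cS_h$, the projection inequality and $\|\overline w-w'\|\le\sqrt n$ give
\[
\Phi(\overline w,x^k)-\Phi(w',x^k)\le\frac{2\rho\gamma}{n\theta}\langle w^k-\overline w,\overline w-w'\rangle\le3\rho D_k\sqrt{\gamma/\theta}.
\]
Taking expectations completes the proof.\qed

\section{Proof of Theorem~\ref{thm:lower}}\label{app:lower}

\paragraph{Notation.} We write $\clip$ for the projection onto $[0,1]$. With $m=n/b$, cut the iterations into consecutive \emph{runs} of length $4\lceil m\rceil$. Given two indices $i_+\ne i_-$, a run is a \emph{$\pm$run} if $i_\pm$ is drawn in its first $\lceil m\rceil$ iterations and $i_\mp$ is not drawn in the run at all.

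\paragraph{Lemmas Leading to the Theorem.} We state four lemmas, deduce the theorem, and then prove the lemmas.

\begin{lemma}[Zero Losses Fix the Threshold]\label{lem:threshold}
Suppose that $Z$ of the losses are identically zero and have equal initial weights, and that $n-Z<h<Z$. Let $S_k$ be the total weight of the other losses at iteration $k$. Then $\min_w\Phi(w,x)=\frac1n\sum_i\min\{f_i(x),0\}$, and
\[
w_i^{k+1}=\clip\big(w_i^k-\theta f_i(x^k)+\nu_k\big),\qquad\nu_k=(S_k-S_{k+1})/Z.
\]
\end{lemma}

\begin{lemma}[Switching]\label{lem:switch}
Let $m\ge1$. There is an absolute integer $C_1\ge1$ such that, with probability at least $1-2^{-K}$, every $J:=C_1K\lceil m\rceil$ consecutive iterations among the first $T$ contain a $+$run and a $-$run.
\end{lemma}

Set $W:=3C_1K$.

\begin{lemma}[The Gears Climb]\label{lem:gears}
Let $\overline t\le2^K$, and let $u:[0,\overline t]\to[0,1]$ be measurable. Let $y(\cdot)$ be a Lipschitz path with $y(0)=0$ and $|\dot y_j+\nabla_{y_j}H(y,u)|\le K^{-3}$ almost everywhere, for all $j$.
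\begin{enumerate}
\item For all $t$ and $j$, we have $|y_j(t)|\le\frac52R_j$.
\item Let $t_\circ\ge0$ and $I\ge0$. Suppose that each window $[t_\circ+iW,t_\circ+(i+1)W]$, $0\le i<I$, lies in $[0,\overline t]$ and contains a unit interval on which $\chi(u)=0$ and one on which $\chi(u)=1$. Let $\kappa(t)=\min\{I,(t-t_\circ)_+/W\}$. Then $H(y(t),u')\ge\kappa(t)/2-C$ for all $t$ and all $u'\in[0,1]$.
\end{enumerate}
\end{lemma}

\begin{lemma}[Each Block Gains Energy]\label{lem:block}
Run PSPG on the instance of Section~\ref{sec:instance} with $r_0$ in place of $r$. Let $A_{e,k}$ be the sum of $\gamma_l$ over the iterations $l<k$ of epoch $e$. With probability at least $1-1/T$, every block $e$ satisfies, for all $k\le T$,
\[
|y_j^k|\le3R_j,\qquad q^k-q^0\le\frac{\alpha t_k}{\sigma_e}+C,\qquad H(y^k,p^k/P)\ge\frac{A_{e,k}}{2W\sigma_e}-CK.
\]
\end{lemma}

\paragraph{Proof of the Theorem.} Define
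\[
E(x):=-\alpha s+\sum_e\sigma_e\big[H(y,p/P)-\alpha(q-q^0)-C_0\big],
\]
where each term uses the variables of its own block. By~\eqref{eq:concave}, $r_0-g\ge E$. Hence $r=r_0$ wherever $E\ge-\Delta$. Since $r\ge r_0$ everywhere, a proximal step for $r_0$ that lands in this set is also the proximal step for $r$.

Work on the event of Lemma~\ref{lem:block}. An iteration whose epoch has no block is short or has $\gamma_k<\Delta/T$. By~\eqref{eq:short} and $\Lambda\eps\ge1$, we get $t_k\le\sum_eA_{e,k}+2\Delta$. Also $\sum_e\sigma_e\le2\gamma_0m\le2\Delta/K^2$. Since $(K+1)\alpha^2\le\min\{\frac1{2W},\frac18\}$, it follows that
\[
E(x^k)\ge\frac1{2W}\sum_eA_{e,k}-(K+1)\alpha^2t_k-CK\sum_e\sigma_e\ge-\frac\Delta2.
\]
Thus the runs with $r$ and with $r_0$ coincide.

Fix $k\le T$ and $w\in\cS_h$, and let $x^+=\prox_{r_0/L}(x^k-\frac1L\nabla_x\Phi(w,x^k))$. There are $O(K^2)$ coordinates. In each of them, $\nabla_x\Phi(w,x^k)$ and the gradient of the smooth part of $r_0$ at $x^k$ are $O(1)$. Nonexpansiveness therefore gives $\|x^+-x^k\|\le CK/L$. Likewise, $E$ is $CK$-Lipschitz. Because $L\Delta\ge M^2$, we obtain $E(x^+)\ge-\Delta/2-CK^2/L\ge-\Delta$. So $x^+$ is also the proximal step for $r$. It increases $s$ by exactly $\alpha/L$, and hence $\cR(w,x^k)\ge\alpha^2=2\eps$.\qed

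\paragraph{Proofs of the Lemmas.}

\begin{proof}[Proof of Lemma~\ref{lem:threshold}]
The minimum is attained by keeping all negative losses and completing the selection with zero losses. The projection onto $\cS_h$ adds a scalar $\nu_k$ to every coordinate and then clips. The zero losses therefore keep a common weight, namely $(h-S_k)/Z$. This lies in $(0,1)$, so it is never clipped, and its increment is $\nu_k$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:switch}]
A run contains at most $8n$ draws, and its first $\lceil m\rceil$ iterations contain at least $n$. So it is a $+$run with probability at least $(1-1/n)^{8n}(1-1/\mathrm e)\ge c$, and likewise a $-$run. Different runs are independent, and $J$ consecutive iterations contain at least $C_1K/4-2$ whole runs. The failure probability is at most $2T(1-c)^{C_1K/4-2}$, which is below $2^{-K}$ for large $C_1$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:gears}]
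Consider the path as long as $|\xi_j|\in(\frac12,\frac32)$ and $|\beta_j|<1$ for all $j$, where $\beta_j=\operatorname{Arg}(\xi_j/\xi_{j+1}^2)$. Write $\xi_j=|\xi_j|\exp(\mathrm i\psi_j/R_j)$, with $\psi_j$ continuous, $\psi_j(0)=0$, and $\psi_{K+1}\equiv0$. Then $\beta_j=(\psi_j-\psi_{j+1})/R_j$, and
\begin{equation}\label{eq:polar}
H=\psi_1+U(\xi_1,u)+\frac12\sum_{j=1}^K\Big[2^{-j}(\psi_j-\psi_{j+1})^2+R_j(|\xi_j|-1)^2\Big].
\end{equation}
Define the \emph{tensions} $\zeta_j=2^{-j}(\psi_j-\psi_{j+1})=R_1\beta_j/2$ for $1\le j\le K$, and let $\zeta_0=\phi_u(\psi_1)$. Then $\partial H/\partial\psi_j=\zeta_j-\zeta_{j-1}$.

The radial part of the hypothesis says that $R_j\frac{d}{dt}|\xi_j|$ is within $K^{-3}$ of $1-|\xi_j|$. Hence $\big||\xi_j|-1\big|\le K^{-3}$. The tangential part says that $|\xi_j|\dot\psi_j$ is within $K^{-3}$ of $(\zeta_{j-1}-\zeta_j)/|\xi_j|$. The tensions are $O(1)$, so
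\begin{equation}\label{eq:chain}
\dot\psi_j=\zeta_{j-1}-\zeta_j+\eta_j,\qquad|\eta_j|\le CK^{-3}\le\tfrac12(K+1)^{-2}.
\end{equation}

\emph{Part 1.} Let $B_j=\overline\phi+1-(K+1-j)^2/(K+1)^2$ for $0\le j\le K$, so that $|\zeta_0|\le B_0$ always. Suppose there is a first time at which $|\zeta_j|=B_j$ for some $j\ge1$, say $\zeta_j=B_j$. By~\eqref{eq:chain},
\[
2^j\dot\zeta_j=\zeta_{j-1}-2\zeta_j+\zeta_{j+1}+\eta_j-\eta_{j+1}\quad(j<K),\qquad2^K\dot\zeta_K=\zeta_{K-1}-\zeta_K+\eta_K.
\]
We have $B_{j-1}-2B_j+B_{j+1}=-2(K+1)^{-2}$ and $B_{K-1}-B_K=-3(K+1)^{-2}$. So $\zeta_j$ is strictly decreasing just before that time, a contradiction. The case $\zeta_j=-B_j$ is symmetric. Thus $|\zeta_j|\le\overline\phi+1$, which gives $|\beta_j|\le\frac12$. The path therefore never leaves the region considered, and $|y_j|\le\frac52R_j$.

\emph{Part 2.} Define comparison functions
\[
\underline\psi_1=\kappa/2-1,\qquad\underline\psi_{j+1}=\underline\psi_j-2^j\,\frac{K+1-j}{2K}\quad(1\le j\le K).
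\]
Since $\kappa/2\le2^K/(6K)$, we have $\underline\psi_{K+1}<0=\psi_{K+1}$ at all times. Initially $\psi_j>\underline\psi_j$ for all $j$. Let $t^*$ be the first time at which equality holds for some $j\le K$, or $\overline t$ if there is none.

On $[0,t^*]$ we have $\psi_2\ge\kappa/2-2$. Whenever $\psi_1\le\kappa/2+\frac14$, it follows that $\zeta_1\le\frac98$, and so $\dot\psi_1\ge\phi_u(\psi_1)-\frac54$. In particular, $\psi_1$ cannot cross downward a point of $\frac14+\frac12\mathbb Z$ that is at most $\kappa/2+\frac14$. Suppose that $\psi_1\ge\frac i2-\frac14$ when window $i$ begins, as is the case for $i=0$. During one of the two unit intervals of that window, $\phi_u=2$ on $[\frac i2-\frac14,\frac i2+\frac14]$. There $\psi_1$ moves with speed at least $\frac34$, so it reaches $\frac i2+\frac14$ and does not fall below it again. By induction,
\begin{equation}\label{eq:stairs}
\psi_1\ge\lfloor\kappa\rfloor/2-\tfrac14>\underline\psi_1\qquad\text{on }[0,t^*].
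\end{equation}
If equality $\psi_j=\underline\psi_j$ holds at $t^*$, then $j\ge2$ and $\zeta_{j-1}-\zeta_j\ge1/(2K)$ at $t^*$. By~\eqref{eq:chain}, $\dot\psi_j>1/(4K)$ just before $t^*$. But $\underline\psi_j$ has speed at most $1/(2W)\le1/(6K)$, a contradiction. So \eqref{eq:stairs} holds on $[0,\overline t]$, and \eqref{eq:polar} gives $H\ge\psi_1-C\ge\kappa/2-C$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:block}]
Fix a block and write $\sigma=\sigma_e$. In the variables $(y,p,q)$, PSPG takes proximal steps for $r_{\rm blk}$ with stepsizes $\gamma_k'=\gamma_k/\sigma$ and sampled gradient $m\sum_{i\in I_k}w_i^k\nabla\ell_i$, where losses outside the block contribute zero. We have $\gamma_k'\le1/m$ for all $k\ge k_e$, and $\gamma_k'>1/(2m)$ within epoch $e$. Define the \emph{local time} $t_k'=(t_k-t_{k_e})/\sigma$. It is at most $\gamma_0T/\overline\gamma_e\le T^2\le2^K$.

By Lemma~\ref{lem:threshold}, the weights of the block satisfy $w_i^{k+1}=\clip(w_i^k-\theta'\ell_i+\nu_k)$ with $\theta'=n\theta\sigma$. Since $\overline\gamma_e\ge\gamma_*$, we have $\theta'm=\theta\overline\gamma_en^3/b^2\ge\Lambda\eps^2n^3/M^6\ge\Lambda/(32K^{14})$. Hence
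\begin{equation}\label{eq:fast}
\theta'\ge K^{45}/m,\qquad|\nu_k|\le2n_0/n\le K^{17}/m.
\end{equation}

\emph{Step 1: the block rests before its epoch.} If $y=0$, $p=0$, and $q\le-1$, then every loss of the block is at least $N^{-2}=K^{-28}$. By~\eqref{eq:fast}, its weights remain zero, so sampling does not affect it. Since $(0,0)$ minimizes $Q$, only the clock moves, by $\alpha\gamma_k'$ per step. Thus the block is at $(0,0,-1)$ with zero weights at iteration $k_e$. This proves the lemma for $k\le k_e$. The bound on $q^k$ for later $k$ follows from $q\le4P^2+1$.

\emph{Step 2: the noise in the gears is small.} For $k\ge k_e$, the optimality condition for the unconstrained variable $y_j$ reads
\begin{equation}\label{eq:implicit}
y_j^{k+1}=y_j^k-\gamma_k'\Big(\nabla_{y_j}H(y^{k+1},p^{k+1}/P)+\frac{a\,y_j^{k+1}}{R_j}+G_j^k\Big)+X_j^{k+1}-X_j^k.
\end{equation}
Here $G_j^k=\sum_iw_i^k\nabla_{y_j}\ell_i=O(1)$, and $X^k$ is the martingale of sampling errors, with $X^{k_e}=0$.

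Let $\omega=K^{-4}$. Cut the iterations from $k_e$ onward into \emph{slots} of local length between $\omega$ and $2\omega$, except that the last may be shorter. A real coordinate of $y_j$ appears in $6N$ losses, each with slope $\pm a/N$. One draw therefore changes that coordinate of $X$ by at most $2a/N$, with conditional variance at most $(\gamma_k'ma/N)^2\,6N/n\le6a^2\gamma_k'/(Nb)$. Over a slot the variances sum to at most $12a^2\omega/N$.

Freedman's inequality~\cite{Fr} states that a martingale started at zero, with increments bounded by $B$ and total conditional variance at most $\Sigma$, ever reaches absolute value $d$ with probability at most $2\exp(-d^2/(2\Sigma+2Bd))$. With $d=\omega^2$, this is at most $2\exp(-c\omega^3N)=2\exp(-cK^2)$. Take a union bound over all blocks, coordinates, and slots, and apply Lemma~\ref{lem:switch} to the two pumps of each block. The total failure probability is at most $4K^2T\exp(-cK^2)+K2^{-K}\le1/T$. From now on, assume that $X_j$ varies by $O(\omega^2)$ within each slot and that the conclusion of Lemma~\ref{lem:switch} holds.

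\emph{Step 3: the weights cancel the quadratic.} Let $k'$ be the first index with $|y_j^{k'}|>3R_j$ for some $j$, or $T$ if there is none. Solving~\eqref{eq:implicit} for the linear term in $y_j^{k+1}$ shows that $|y_j^{k'}|\le3R_j+O(\omega)$. So the bracket in~\eqref{eq:implicit} is $O(1)$ for $k<k'$. Consequently, up to index $k'$, each $y_j$ moves by at most $C_2\omega$ during any $\lceil\omega m\rceil$ steps, because these take local time at most $2\omega$.

Consider the loss $\ell_{j,v,l}$ and an index $k<k'$. Suppose that $\langle v,y_j^k\rangle\ge lR_j/N+(C_2+1)\omega$. Then more than $\lceil\omega m\rceil$ steps have passed since $k_e$, and the loss was at most $-\omega/N$ during the last $\lceil\omega m\rceil$ of them. By~\eqref{eq:fast}, $\theta'\omega/N-|\nu|\ge1/(\omega m)$ at each of these steps, so the weight is $1$ at iterations $k$ and $k+1$. In the same way, the weight is $0$ if $\langle v,y_j^k\rangle\le lR_j/N-(C_2+1)\omega$. In that case, if fewer than $\lceil\omega m\rceil$ steps have passed, the weight has never left $0$.

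The weights for a fixed pair $(j,v)$ therefore sum to $N\langle v,y_j^k\rangle_+/R_j+O(1+N\omega)$. Summing over $v$ gives
\begin{equation}\label{eq:cancel}
G_j^k=-a\,y_j^k/R_j+O(\omega).
\end{equation}

\emph{Step 4: passage to continuous time.} Let $\overline X(t)$ interpolate $X$ linearly between the endpoints of the slots, and let it be constant on a last slot of length below $\omega$. Its speed in each gear is $O(\omega)$. Let $y(t)$ be $\overline X(t)$ plus the linear interpolation of $y^k-X^k$ at the times $t_k'$. Let $u(t)=p^{k+1}/P$ on $[t_k',t_{k+1}')$. Then $|y_j(t_k')-y_j^k|=O(\omega^2)$. By~\eqref{eq:implicit}, \eqref{eq:cancel}, and the Lipschitz bound on $\nabla H$,
\[
|\dot y_j+\nabla_{y_j}H(y,u)|=O(\omega)\le K^{-3}\qquad\text{on }[0,t_{k'}'].
\]
Part 1 of Lemma~\ref{lem:gears} gives $|y_j^{k'}|<3R_j$ for all $j$. Hence $k'=T$.

\emph{Step 5: the pumps move the switch.} Sampled gradients can only increase $q$. So $q$ reaches $4P^2+1$ within local time $O(1/\alpha)$ and stays there. From then on $\ell_\pm\le-1$, and by~\eqref{eq:fast} both pump weights equal $1$ after a local time $t_\circ=O(K^2)$.

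Consider a $+$run inside epoch $e$ after time $t_\circ$. The draw of $\ell_+$ pushes $p$ up by at least $4P\gamma_k'm>2P$, while the smooth part of $r_{\rm blk}$ moves $p$ with speed at most $P/30$. So $p$ jumps to $P$. The run lasts at most $8$ units of local time, so $p\ge2P/3$ for the rest of it, which is at least one unit. Likewise, a $-$run contains a unit interval with $p\le P/3$.

A window of local length $W$ contains at least $Wm-2\ge J$ whole iterations. Part 2 of Lemma~\ref{lem:gears} therefore applies, with $I$ the number of complete windows between $t_\circ$ and the end of the epoch. We have $\kappa(t_k')\ge(A_{e,k}/\sigma-t_\circ)/W-1$ and $t_\circ/W=O(K)$. Replacing $y(t_k')$ by $y^k$ changes $H$ by $O(K\omega^2)$. This proves the last bound of the lemma.
\end{proof}

\section{Proof of Theorem~\ref{thm:tuned}}\label{app:tuned}

\paragraph{Part 1.} In Theorem~\ref{thm:upper}, take
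\[
\gamma=\frac{c\,b\delta\sqrt\eps}{M^3},\qquad\theta=\frac{c\,b\eps^{3/2}}{\delta M^3},\qquad T=\Big\lceil\frac{\Delta}{c\gamma\eps}\Big\rceil .
\]
Since $L\delta\le M\sqrt\eps$, we have $\rho\gamma\le2cb\eps/M^2\le2c$ and $V\le3c\eps$. Also $\gamma/\theta=\delta^2/\eps$. Hence $\EE\,\cR\le63c\eps$ and $\EE\,\cG\le3\sqrt{3c}\,\delta$. For small $c$, Markov's inequality gives the claim.

\paragraph{Part 2.} If $\gamma\ge\gamma_*$ or $\gamma T\le\Delta/(\Lambda\eps)$, then Theorem~\ref{thm:lower} applies. Using the bound on $bT$, we may therefore assume that
\begin{equation}\label{eq:case}
\theta\gamma<\Lambda b^2\eps^2/M^6\qquad\text{and}\qquad\gamma>\Lambda b\delta\sqrt\eps/M^3.
\end{equation}
We build a planar instance in which the losses change sign faster than the weights can follow.

\emph{The instance.} Let $n=6z+2$ be the largest integer of this form with $n\le M^2/(\Lambda\eps)$. Then $n\ge M^2/(2\Lambda\eps)\ge\max\{b,20\}$. Let $m=n/b$, take $J$ from Lemma~\ref{lem:switch}, and set
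\[
d=14\delta,\qquad A=\frac dM\Big(3+\frac{2J}{m}\Big),\qquad B=\frac{M\sqrt n}{2},\qquad\mu=\sqrt{2\eps}.
\]
We have $J\le2C_1Kn/b$ and $MA=O(K\delta)$, while \eqref{eq:case} gives $M\gamma B/b\ge\sqrt\Lambda\,\delta/3$. Together with the first inequality of~\eqref{eq:case}, this yields
\begin{equation}\label{eq:gadget}
4\theta\gamma M^2J^2\le1\qquad\text{and}\qquad\gamma B/b\ge2A.
\end{equation}

The variable is $x=(p,s)$, with $x^0=0$. The regularizer is $\mu s$ on $[0,A]\times[0,\mu/L]$ and $+\infty$ elsewhere. We keep $h=3z+2$ of the following losses:
\begin{itemize}
\item $z$ copies of each of the \emph{probes} $Mp-2d-28\mu s$ and $M(A-p)-2d-28\mu s$, with initial weight $0$;
\item two \emph{pumps} $\mp Bp-BA-1/\theta$, with initial weight $1$;
\item $4z$ zero losses, with initial weight $3/4$.
\end{itemize}
The mean squared gradient is at most $M^2/2+(M^2+784\mu^2)/3\le M^2$. The pumps are negative and have a constant sum, so $F(w^0,x^0)-\inf F\le(2d+28\mu^2/L)/3\le\Delta$. The instance thus belongs to $\cP(L,M,\Delta)$. Lemma~\ref{lem:threshold} applies, and since $|\nu_k|\le1$, the pump weights stay equal to $1$.

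\emph{The probe weights stay small.} Work on the event of Lemma~\ref{lem:switch} for the two pumps, and let $\hat w=4\theta dJ$. By~\eqref{eq:gadget} and $d\le MA/3$,
\[
\gamma M\hat w\le\frac{d}{MJ}\qquad\text{and}\qquad\hat w\le\frac{\sqrt n}{12bJ}\le\frac1{28}.
\]
We show by induction that all probe weights are at most $\hat w$. Suppose this holds through iteration $k$. Then the probes cannot overcome the slope $\mu$ of $r$, so $s^l=0$ for $l\le k$. They move $p$ by at most $d/(MJ)$ per step. A batch with unequal numbers of the two pumps sends $p$ to an endpoint, and such a batch occurs in every $J$ consecutive iterations. So for $l\le k$, the point $p^l$ is within $d/M$ of the endpoint last selected, or of $0$ if none has been.

Each probe therefore lies in $[-2d,-d]$ at one end of $[0,A]$ and is at least $MA-3d=2dJ/m$ at the other. Any $J$ consecutive iterates include $m$ at each end, so the sum of a probe over them is nonnegative. Its sum over any interval of indices up to $k$ is thus at least $-2dJ$. Suppose that a probe has $w_i^{k+1}>0$, and let $j\le k$ be the last index with $w_i^j=0$. Lemma~\ref{lem:threshold} gives
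\[
w_i^{k+1}\le\sum_{l=j}^k\big(\nu_l-\theta f_i(x^l)\big)\le\frac{2z\hat w}{4z}+2\theta dJ=\hat w,
\]
which completes the induction.

\emph{No iterate is a solution.} At every $x^k$ we have $s^k=0$, and $z\ge n/7$ probes are at most $-d$. If $\cG(w,x^k)\le\delta=d/14$, then by Lemma~\ref{lem:threshold} the weights that $w$ gives these probes sum to at least $z-n/14\ge n/14$. Hence $\partial_s\Phi(w,x^k)\le-2\mu$. The proximal step of length $1/L$ then moves $s$ from $0$ to $\mu/L$, and so $\cR(w,x^k)\ge\mu^2=2\eps$.\qed

\end{document}
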